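# The Hierarchical Chinese Postman Problem with connected classes: a dichotomy between strong NP-hardness and randomized pseudo-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hierarchical Chinese Postman Problem, the edges of a graph form partially ordered classes, and one seeks a shortest tour that serves them accordingly. For connected classes, we classify the complexity of the problem on every fixed order. It is NP-hard with unit weights if the order contains one of five induced suborders, each on at most five elements. On every other fixed order, it is solvable in randomized polynomial time for polynomially bounded weights. With three further infinite sequences of obstructions, the dichotomy extends to all hereditary families of orders.

## 1. Introduction

Priorities between streets lead to the following problem of Dror, Stern, and Trudeau [5].

**Problem 1.1** (Hierarchical Chinese Postman Problem, HCPP).
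*Input:* A simple undirected graph $G=(V,E)$ with weights $\omega\colon E\to\mathbb N$, a partition of $E$ into nonempty *classes*, and a partial order $\prec$ on the classes.
*Find:* A minimum-weight *tour*. This is a closed walk, with a freely chosen start, that traverses all edges and uses no edge of a class until all preceding classes are *complete*, that is, entirely traversed.

We study HCPP(c), the case in which every class is connected. It is polynomial-time solvable on linear orders [5, 9, 12]. Afanasev, van Bevern, and Tsidulko [1] asked whether other types of orders are tractable. They proved NP-hardness for a chain of unbounded length plus one incomparable class, which rules out tree orders, interval orders, and orders of bounded width. They left open the case of constantly many classes, conjectured to be polynomial-time solvable in [2]. We determine where the boundary lies.

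For orders $P$ and $Q$, let $P+Q$ be their disjoint union, and let $P\oplus Q$ put all of $P$ below all of $Q$. We write $\mathbf 1,\mathbf 2,\mathbf 3$ for chains and $\mathbf A_k$ for the antichain on $k$ elements. Let $\mathbf V=\mathbf 1\oplus\mathbf A_2$ and $\boldsymbol\Lambda=\mathbf A_2\oplus\mathbf 1$, and let $\mathbf N$ be the four-element order with exactly the relations $x\prec y$, $x\prec y'$, $x'\prec y'$. The five *obstructions* are
$$\mathbf 3+\mathbf 1,\qquad \mathbf 2+\mathbf 2,\qquad \mathbf N,\qquad \mathbf V+\mathbf 1,\qquad \mathbf 1\oplus(\boldsymbol\Lambda+\mathbf 1),$$
and the three *obstruction sequences* are
$$\mathbf 1\oplus\mathbf A_k,\qquad \mathbf 2+\mathbf A_k,\qquad (\mathbf A_k\oplus\mathbf 1)+\mathbf 1\qquad(k\ge 1).$$

A family of finite orders is *hereditary* if it is closed under isomorphism and induced suborders. We call a randomized algorithm *efficient* if it runs in time polynomial in the input size and the largest weight, and errs with exponentially small probability.

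**Theorem 1.2.** Let $\mathcal O$ be a hereditary family of orders. If $\mathcal O$ contains an obstruction or an entire obstruction sequence, then HCPP(c) on $\mathcal O$ is NP-hard, even with unit weights. Otherwise, it has an efficient algorithm.

**Theorem 1.3.** Let $P$ be a fixed finite order. If an obstruction is an induced suborder of $P$, then HCPP(c) on $P$ is NP-hard under Turing reductions, even with unit weights. Otherwise, it has an efficient algorithm.

The degree of the running time depends on $\mathcal O$ or $P$. The boundary is not symmetric under reversing the order: $\mathbf V+\mathbf 1$ is hard, while $\boldsymbol\Lambda+\mathbf 1$ is tractable. The latter stays tractable when a chain is put on top, but not when one class is put below it. In particular, the conjecture of [2] fails unless P = NP, yet there are tractable orders of arbitrarily large width and height in which a class is incomparable to two comparable ones.

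*Our contributions.* Section 3 derives the hardness of all five obstructions from one construction. The larger part of the work concerns the positive side.

Section 4 reduces all remaining orders to the Rural Postman Problem and to a problem with two stages that share a set of edges. Its parity conditions describe $T$-joins with side constraints, which Pfaffians can handle, as in the work of Geelen and Kapadia [8]. The difficulty is that each stage must be connected on its own.

Sections 5 and 6 solve the two cases that arise. In the first, we show that connectivity can fail only at one chain of bridges. In the second, we show that after polynomially many guesses it is guaranteed by constantly many parity equations. We then optimize without knowing these equations.

Section 7 shows that already the order $\mathbf 2+\mathbf A_2$ encodes the minimum-weight odd $T$-join problem, whose polynomial-time solvability is conjectured but, to our knowledge, open [13].

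## 2. Preliminaries

We include zero in $\mathbb N$ and write $n=|V|$. A multiset $F$ of edges is identified with the multigraph it forms, and $V(F)$ is its vertex set. For edge multisets, $+$ and $-$ add and subtract multiplicities. Parallel copies count as different edges.

Vertex sets are added modulo two, so $s+t$ is $\{s,t\}$ if $s\ne t$ and empty otherwise. By $\partial F$ we denote the set of odd-degree vertices of $F$. We call $F$ a *$T$-join* if $\partial F=T$, and *even* if $\partial F=\emptyset$. A set $T$ is *even on* $S$ if $|T\cap S|$ is even. A graph contains a $T$-join if and only if $T$ is even on each component.

A graph *connects* two vertex sets if it contains a path between them, possibly of length zero. The *sides* of a bridge are the two parts into which its deletion splits its component. Even graphs have no bridges.

**Lemma 2.1.** An order without an induced obstruction has the form $B_1\oplus\dots\oplus B_r$, where each *block* $B_i$ is an antichain or equals $(\mathbf A_a\oplus\mathbf 1)+\mathbf A_c$ for some $a,c\ge1$. Moreover, $a=1$ unless $i=1$.

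*Proof.* Orders without an induced $\mathbf N$ are series-parallel [14]. So the order is a $\oplus$-composition of blocks that are singletons or disconnected. Consider a disconnected block that is not an antichain. Since $\mathbf 2+\mathbf 2$ is excluded, exactly one of its components has several elements. Since $\mathbf 3+\mathbf 1$ and $\mathbf V+\mathbf 1$ are excluded, no element of this component has two successors in it. The component is therefore $\mathbf A_a\oplus\mathbf 1$. Finally, $a\ge2$ and $i\ge 2$ would give $\mathbf 1\oplus(\boldsymbol\Lambda+\mathbf 1)$. ∎

## 3. NP-hardness of the obstructions

**Theorem 3.1.** Even with unit weights, HCPP(c) is NP-hard on each obstruction and on each obstruction sequence.

Except for two of the sequences, we reduce from 3-SAT with exactly three literals per clause. As in [1], a tight budget forces the repeated edges to form a matching. Clauses become disjunctive constraints on this matching, a known source of hardness [4].

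**Construction 3.2** (core). Let $\varphi$ be a formula with $m$ clauses. For each variable with $\mu\ge1$ occurrences, create a *variable cycle* $v_1,\dots,v_{4\mu}$. The *literal edge* of its $\ell$-th occurrence is $v_{4\ell-3}v_{4\ell-2}$ if the occurrence is positive and $v_{4\ell-2}v_{4\ell-1}$ if it is negative. The $6m$ cycle vertices on no literal edge are *private*. Join them to a new vertex $h$. All edges so far form the connected set $X_0$.

Next, create a path $b_0,\dots,b_m$, the *spine*, and put $L=b_0$ and $R=b_m$. For each literal edge $uv$ of the $i$-th clause, add the edges $b_{i-1}u$ and $vb_i$. These edges and the spine form the tree $C_0$.

Each variable cycle has two perfect matchings. We read the one containing $v_1v_2$ as "true". Thus a perfect matching $J$ of all variable cycles is a truth assignment, and it contains a literal edge if and only if the literal is true.

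**Lemma 3.3.** The multigraph $C_0+J$ contains two edge-disjoint $L$-$R$-trails if and only if $J$ satisfies $\varphi$. In this case, they can be chosen so that one is the spine and the remaining edges of $X_0+C_0+J$ form a closed trail $W$ from $h$ that contains $X_0$.

*Proof.* Every cycle edge other than a literal edge has a private end, and private vertices have degree one in $C_0+J$. So if the $i$-th clause is false, then $b_{i-1}b_i$ separates $L$ from $R$.

If all clauses are true, choose a literal edge $uv\in J$ for each clause $i$ and concatenate the paths $b_{i-1},u,v,b_i$. Deleting this trail and the spine from the even graph $X_0+C_0+J$ leaves an even graph. It is connected because it contains $X_0$ and each of its other edges has an end in $V(X_0)$. ∎

**Construction 3.4** (frames). Let $X=X_0+\{hp,hq\}$ and $C=C_0$ be classes, where $p,q$ are new vertices. Complete the instance in one of the following ways, with new vertices $o,o',z,w$ as needed.

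- **(a)** For $\mathbf V+\mathbf 1$: let $Y_1=\{pL,qL\}$, let $Y_2$ be a new triangle attached at $R$, and let $X\prec Y_1,Y_2$.
- **(b)** For $\mathbf 3+\mathbf 1$: let $Y_1=\{op,oL,oR,oz\}$, $Y_2=\{o'z,o'L,o'R,o'q\}$, and $X\prec Y_1\prec Y_2$.
- **(c)** For $\mathbf 2+\mathbf 2$: add $Lz$ and $wR$ to $C$. Let $Y_1=\{op,oq,oL,oo',o'R,o'w\}$, $Y_2=\{zo'\}$, $X\prec Y_1$, and $C\prec Y_2$. For $\mathbf N$, also let $X\prec Y_2$.
- **(d)** For $\mathbf 1\oplus(\boldsymbol\Lambda+\mathbf 1)$: take $Y_1,Y_2$ from (a), but let $Y_1,Y_2\prec X$. Move each literal edge $uv$ from $X$ to a new class $Z$, add $uq$ and $vq$ to $Z$, and add a new $u$-$v$-path of length two to $X$. Let $Z$ precede all other classes.
- **(e)** For $\mathbf 2+\mathbf A_{m+1}$: delete the spine and make each of the $m+1$ remaining stars of $C$ a class. Let $Y=\{op,oq,oL,oR\}$ and $X\prec Y$.

In each case, all classes are connected. The odd vertices are exactly the $12m$ cycle vertices, and the only edges between them are cycle edges. Call a tour *tight* if its weight is at most $|E|+6m$. The repeated traversals of a tight tour must then form a perfect matching $J$ of the variable cycles.

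**Observation 3.5.** Let a vertex $v$ have exactly two incident edges, $e\in E'$ and $f\in E''$, where $E'\prec E''$. A tour traversing each of them once does one of two things:

- it *starts* at $v$, with $e$ as its first and $f$ as its last edge, or
- it *switches* at $v$: the edge $e$ is directly followed by $f$, and is therefore the last edge of the predecessors of $E''$ to be traversed for the first time.

**Proposition 3.6.** Each instance of Construction 3.4 has a tight tour if and only if $\varphi$ is satisfiable.

*Satisfiability gives a tight tour.* Let $\leadsto$ stand for the two trails of Lemma 3.3, each used at most once. The tours are as follows.

- (a) $q,\ W,\ p,\ L\leadsto R,\ Y_2,\ R\leadsto L,\ q$.
- (b) $q,\ W,\ p,\ o,\ L\leadsto R,\ o,\ z,\ o',\ L\leadsto R,\ o',\ q$.
- (c) $q,\ W,\ p,\ o,\ L\leadsto R,\ o',\ w,\ R\leadsto L,\ z,\ o',\ o,\ q$.
- (d) An Euler tour of $Z$ from $q$, followed by $L\leadsto R,\ Y_2,\ R\leadsto L,\ p,\ W,\ q$. Here the two trails use only edges of $C$ and $Z$, and $W$ uses the new paths in place of the literal edges of $X_0$.
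- (e) $q,\ W,\ p,\ o,\ L\leadsto R,\ o,\ q$, using the trail that avoids the spine.

*A tight tour gives satisfiability.* In each case, we find two edge-disjoint $L$-$R$-trails in $C_0+J$ and apply Lemma 3.3. In (a), (c), and (e), the tour cannot switch at both $p$ and $q$. By symmetry, it starts at $q$ and switches at $p$. From then on, it can use edges of $X$ only through their copies in $J$.

(a) After $p$, the tour goes to $L$, visits $R$ to traverse $Y_2$, and returns to $L$.

(b) The tour neither begins nor ends with an edge of $Y_1$, so it switches at $p$ and at $z$. It cannot also switch at $q$, so it starts there. The part from $p$ to $z$ traverses $Y_1$ and hence contains an $L$-$R$-trail in $C_0+J$. The part from $z$ to $q$ contains another one.

(c) The tour switches at $z$, so $C$ is complete before $zo'$ is traversed. Each of $oL$, $o'R$, $o'w$ is the only edge outside $C$ at its end $L$, $R$, $w$, respectively. It is therefore consecutive with an edge of $C$ and lies on the part of the tour from $p$ to $z$. This part contains $op$ but not $oq$, so by parity at $o$ it avoids $oo'$. It thus reads $p,o,L,\dots,L,z$. Its closed subtrail at $L$ visits $R$ and uses only $C_0+J$ and the triangle $R,o',w$.

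(d) The tour begins with an edge of $Z$, so it switches at $p$, and $Lp$ is the last edge of $Y_1+Y_2$ on it. The edge $qL$ is neither first nor last in the tour. It is not consecutive with $qh$, as it would then be the last edge of $Y_1+Y_2$. So it directly follows an edge of $Z$ at $q$, and that edge completes $Z$. Between $qL$ and $Lp$, the tour goes from $L$ to $R$ and back using only $C_0+J+Y_2$.

(e) After $p$, the tour contains an $L$-$R$-trail in $C_0+J$ that avoids the spine. The spine is the second trail. ∎

*Proof of Theorem 3.1.* By Proposition 3.6, only two sequences remain.

For $\mathbf 1\oplus\mathbf A_k$, take a connected graph $G_0$ on $k\ge3$ vertices. The least class consists of $G_0$ and a path of length two parallel to each edge. Each vertex of $G_0$ gets a pendant triangle as a further class. The repeated traversals of any tour form an even graph with all $k$ vertices of $G_0$ in one component. Hence a tour of weight at most $|E|+k$ exists if and only if $G_0$ has a Hamiltonian cycle.

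For $(\mathbf A_k\oplus\mathbf 1)+\mathbf 1$, we reduce from Hamiltonian Path in connected cubic graphs [7]. The cubic graph $G_0$ is the isolated class. Each of its $k$ vertices gets a pendant triangle. All triangles precede a star joining a new vertex to $V(G_0)$. The resulting graph is even.

A Hamiltonian path, with the triangles inserted, extends to a tour of weight $|E|$, since the star keeps the remaining edges connected. Conversely, before its first star edge, a tour of weight $|E|$ follows a trail of $G_0$ through all vertices. In a cubic graph, no vertex is an inner vertex of a trail twice. Dropping the first vertex if it is repeated, and then likewise the last, gives a Hamiltonian path. ∎

**Lemma 3.7.** If $Q$ is an induced suborder of a fixed order $P$, then unit-weight HCPP(c) on $Q$ Turing-reduces in polynomial time to unit-weight HCPP(c) on $P$.

*Proof.* Represent each element of $P\setminus Q$ by a pendant triangle, and try all $n^{|P\setminus Q|}$ choices of attachment vertices. Deleting the triangles from a tour gives a tour for $Q$ and saves at least $3|P\setminus Q|$.

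Conversely, take a tour for $Q$. Attach and traverse the triangle of $x\in P\setminus Q$ at the moment when the predecessors of $x$ in $Q$ become complete, or at the start if there are none. Break ties by a linear extension of $P$. The successors of $x$ in $Q$ begin only after this moment, and the moments are monotone in $P$. So we obtain a tour for $P$ at extra cost $3|P\setminus Q|$. ∎

## 4. Reduction to walks with two stages

The blocks of Lemma 2.1 lead to the following problem, in which $Z$ stands for the edges of earlier blocks.

**Problem 4.1** (Two-Stage Postman).
*Input:* A weighted graph, vertices $s,t$, and a partition of the edges into $X,Y,C,Z$, where $X$ is nonempty and $Y$ is nonempty and connected.
*Find:* A minimum-weight walk from $s$ to $t$ that traverses all edges of $X+Y+C$ and uses no edge of $Y$ until $X$ is complete.

**Theorem 4.2.** Fix $a$ and $c$. Two-Stage Postman has an efficient algorithm if $C$ has at most $c$ components and

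1. $X$ is connected, or
2. $X$ has at most $a$ components and $Z=\emptyset$.

We first derive the main results from this theorem.

*Proof of Theorems 1.2 and 1.3.* Hardness follows from Theorem 3.1 and Lemma 3.7.

Otherwise, there is a $k$ such that $\mathcal O$ contains none of $\mathbf 1\oplus\mathbf A_k$, $\mathbf 2+\mathbf A_k$, and $(\mathbf A_k\oplus\mathbf 1)+\mathbf 1$. In Lemma 2.1, we then have $a,c<k$, and each antichain block other than $B_1$ has fewer than $k$ elements.

Tours are exactly the closed concatenations of walks $W_1,\dots,W_r$, where $W_i$ serves $B_i$ in accordance with its order and uses only edges of $B_1,\dots,B_i$. As in [5], it suffices to compute an optimal $W_i$ for every pair of ends and to combine these by shortest paths in a layered graph.

For an antichain block, this is the path version of the Rural Postman Problem. That problem is polynomial-time solvable when the required edges form constantly many components [1, Section 6]. This covers an antichain $B_1$ of any size, because the edges of $B_1$ must be connected for a tour to exist. All other blocks are covered by Theorem 4.2.

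For Theorem 1.3, apply this to the finite family of induced suborders of $P$. ∎

The rest of this section provides tools for Theorem 4.2. A *candidate* is a connected edge multiset $H\supseteq X+Y+C$ with $s\in V(H)$ and $\partial H=s+t$. It is *feasible* if it has an Euler walk from $s$ to $t$ that obeys the precedence constraint. Its *free part* $\Phi(H)$ arises by deleting one copy of each edge of $X$ and all copies of edges of $Y$.

**Lemma 4.3.** Let $H$ be a candidate, $y\in V(Y)$, and $F\subseteq\Phi(H)$ with $\partial(X+F)=s+y$. If $s$ and $X$ lie in one component of $X+F$, then $H$ is feasible.

*Proof.* The other components of $X+F$ are even, and we discard them. Now $X+F$ has an Euler walk from $s$ to $y$. The component of $H-X-F$ containing $Y$ has an Euler walk from $y$ to $t$. Every other component of $H-X-F$ is even and consists of free edges. It meets $X+F$ because $H$ is connected, so we can splice it into the first walk. ∎

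**Definition 4.4.** A *setup* consists of

- a vertex $y\in V(Y)$,
- a multiset $C'\supseteq C$ without edges of $Y$, and a vertex set $U\supseteq V(C')$, and
- disjoint sets $O_1,O_2$ of *optional* edge copies, where $O_1$ contains no copy of an edge of $Y$.

For $J\subseteq O_1\cup O_2$, let
$$H(J)=X+Y+C'+J,\qquad T(J)=\partial X+\partial(J\cap O_1)+s+y .$$
We call $J$ *admissible* if $\partial H(J)=s+t$ and $T(J)\subseteq U$.

The edges of $O_i$ are meant for stage $i$, and $T(J)$ is the set of vertices whose parity in the first stage must be corrected using $C'$.

Let $\Gamma$ be the multigraph with one node for each vertex in $U$ and two nodes for every other vertex. Its edges are the optional edges, where an edge of $O_i$ uses the $i$-th node of an end outside $U$. Admissibility prescribes exactly the degree parity at each node. So the admissible sets are the $T_\Gamma$-joins of $\Gamma$ for a known set $T_\Gamma$.

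We encode these joins as perfect matchings in the usual way. Give each node $v$ of $\Gamma$ a clique with one vertex $(e,v)$ per incident edge $e$, and one more vertex if $v\in T_\Gamma$. Weight the clique edges by distinct variables. For each edge $e=uv$, join $(e,u)$ and $(e,v)$ by an edge of weight $1$, and multiply the weights of the clique edges at one of these two vertices by a variable $x_e$. Over $\mathrm{GF}(2)$, the weight products of all perfect matchings sum to
$$\Psi(\Gamma)=\sum_{J\text{ admissible}}\rho_J\prod_{e\in J}x_e ,$$
where each $\rho_J$ is a nonzero polynomial in the clique variables.

In characteristic two, this sum is a Pfaffian, so it can be evaluated in polynomial time over any field $\mathrm{GF}(2^q)$. We use the same variables for subgraphs of $\Gamma$. Deleting $e$ then amounts to setting $x_e=0$, and $\Psi$ is multiplicative over disjoint unions.

A family $\mathcal J$ of admissible sets is *evaluable* if the part $\Psi(\mathcal J)$ of the sum with $J\in\mathcal J$ can be evaluated in polynomial time. The following lemma is a variant of the parity join algorithm in [8].

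**Lemma 4.5.** Fix $d$. Given an evaluable family $\mathcal J$ and a polynomial $\pi$ over $\mathrm{GF}(2)$ of degree at most $d$ in the incidence vector of $J$, one can efficiently find a minimum-weight $J\in\mathcal J$ with $\pi(J)=1$, if one exists.

*Proof.* Expand $\pi$ in the complemented incidence variables as $\pi(J)=\sum_{|M|\le d}\pi_M\,[J\cap M=\emptyset]$. Then
$$\sum_{J\in\mathcal J,\ \pi(J)=1}\rho_J\prod_{e\in J}x_e=\sum_{|M|\le d}\pi_M\,\Psi(\mathcal J)\big|_{x_e=0\text{ for }e\in M}.$$
Replace each $x_e$ by $x_e\zeta^{\omega(e)}$. Substitute random elements of a large field for all variables except $\zeta$, and interpolate in $\zeta$. By the Schwartz–Zippel lemma, the least exponent of $\zeta$ is the optimum with high probability. To find $J$, successively delete each edge whose deletion preserves the optimum. ∎

## 5. An algorithm for a connected first stage

This section proves Theorem 4.2(1). Although $X$ is connected, it may be separated from $s$ in $X+F$. We first determine when this is unavoidable.

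**Lemma 5.1.** Let $A',A''$ be disjoint vertex sets of a multigraph $\Phi$, and let $F\subseteq\Phi$ with $\partial F\subseteq A'\cup A''$. Suppose that there is an $A'$-$A''$-path on which every bridge of $\Phi$ belongs to $F$. Then some $F'\subseteq\Phi$ with $\partial F'=\partial F$ connects $A'$ and $A''$.

*Proof.* Deleting cycles from $F$ removes no bridges, so let $F$ be a forest on all vertices of $\Phi$. Assume that it does not connect $A'$ and $A''$. Color its trees red if they meet $A'$ and blue if they meet $A''$. The uncolored trees are single vertices.

The given path has a subpath from a red tree to a blue tree without edges of $F$, and hence without bridges. So its ends lie on a closed trail. Contract the trees and choose a shortest closed trail $Q$ through both colors. It visits each colored node only once. Otherwise it would split at that node into two shorter closed trails, one of which has both colors.

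Obtain $F'$ by adding $Q$ to $F$ and deleting, in each visited tree, the path between the vertices where $Q$ enters and leaves. Then $\partial F'=\partial F$.

Let $u$ be such an entry or exit vertex of a red tree. If $u\notin A'$, then $u$ has positive even degree in $F$. So an entire branch of the tree at $u$ survives, and its leaves lie in $A'$. Thus $F'$ connects $u$ to $A'$, and the same argument applies to blue trees. A stretch of $Q$ between consecutive colored nodes of different colors now connects $A'$ and $A''$. ∎

Call a bridge a *barrier* if one side contains $s$ but no vertex of $X$, and the other side contains $t$ but no vertex of $Y$.

**Lemma 5.2.** Let $X$ be connected and let $H$ be a candidate with free part $\Phi$. Suppose that $\Phi$ connects $s$ to $V(X)$, and that $\partial(X+F)=s+y$ for some $y\in V(Y)$ and $F\subseteq\Phi$. Then $H$ is feasible or $\Phi$ has a barrier.

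*Proof.* Assume that $H$ is infeasible. By Lemma 4.3, for every such pair $(y,F)$, the component of $s$ in $F$ avoids $V(X)$. By parity, it contains $y$. In particular, $\Phi$ contains a set $F_0$ with $\partial F_0=\partial X$.

Let $K$ be the component of $s$ in $\Phi$. Let $\Sigma$ be a minimal subtree of $K$ containing $s$ and all vertices of $Y$ in $K$. For each such vertex $y$, let $Q_y$ be the $s$-$y$-path in $\Sigma$, and let $F_y$ be the symmetric difference of $F_0$ and $Q_y$. Then $\partial(X+F_y)=s+y$. Call a bridge of $\Phi$ *blocking* if it lies in neither $\Sigma$ nor $F_0$.

We claim that every path from $\Sigma$ to $V(X)$ contains a blocking bridge. Shorten the path so that it meets $\Sigma$ only in its first vertex, and prepend a suitable initial part of some $Q_y$. By Lemma 5.1, applied to $\{s,y\}$ and $V(X)$, the resulting path contains a bridge $f\notin F_y$. Since $F_y$ connects $s$ to $y$, it contains all bridges on $Q_y$. So $f$ lies on the original path and is blocking.

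Let $S$ be the component containing $\Sigma$ after all blocking bridges are deleted. By the claim, $S$ avoids $V(X)$. So at least one blocking bridge $f$ leaves $S$.

Its far side $S_f$ contains neither $s$ nor a vertex of $Y$. The edges of $H$ leaving $S_f$ are therefore $f$ and edges of $X$. The latter are even in number, because $\partial X=\partial F_0$ and no edge of $F_0$ leaves $S_f$. Hence an odd number of edges of $H$ leave $S_f$, which implies $t\in S_f$.

The far sides of different bridges leaving $S$ are disjoint. So $f$ is the only one, its sides are $S$ and $S_f$, and it is a barrier. ∎

*Proof of Theorem 4.2(1).* We proceed in four steps.

*Step 1: Links.* Let $V_0=V(X+Y+C)\cup\{s,t\}$. Replace $Z$ by *links*: two vertices of $V_0$ at finite distance in $X+C+Z$ are joined by a link whose weight is this distance. Links can be expanded into paths without violating the precedence constraint.

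Take an optimal walk of the original instance with the fewest edges. It has polynomial length. Keep the first traversals of $X+C$ and all traversals of $Y$. Replace each maximal remaining subwalk by a link, or drop it if it is closed. The result $W^*$ is an optimal walk with no two consecutive links.

Its *head* is the part before the first edge of $X$, and its *tail* is the part after the last traversal of an edge of $Y$. They do not overlap, they consist of links and edges of $C$, and their inner vertices lie in $V(C)$.

*Step 2: Setups.* We enumerate $y\in V(Y)$, a set $U\subseteq V_0$ consisting of $V(C)$, $s$, $t$, and $O(c)$ further vertices, and a multiset $C'$ consisting of $C$ and $O(c)$ links inside $U$. We regard $C'$ as a graph on $U$ and keep the choice only if

- (S1) $X+Y+C'$ is a connected graph on $V_0$, and
- (S2) $C'$ connects $s$ to $V(X)$ and $t$ to $V(Y)$.

Both $O_1$ and $O_2$ get polynomially many copies of each link that does not join two different components of $C'$. In addition, $O_2$ gets polynomially many copies of each edge of $Y$.

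The barriers $f_1,\dots,f_r$ of $C'$ all separate $s$ from $t$. Let $S_j\ni s$ and $S'_j\ni t$ be the sides of $f_j$, numbered so that $S_1\subset\dots\subset S_r$. A link *bypasses* $f_j$ if it joins $S_j$ to $S'_j\cup V(X)$, or joins $S'_j$ to $V(Y)$.

Let $\mathcal J$ be the family of admissible sets containing a bypass for every $f_j$. Let $\pi(J)=1$ express that $T(J)$ is even on every component of $C'$. This is a product of $O(c)$ affine functions. Over all setups, we output $H(J)$ of least weight with $J\in\mathcal J$ and $\pi(J)=1$.

*Step 3: Correctness.* Let $J\in\mathcal J$ and $\pi(J)=1$. By (S1), $H(J)$ is a candidate. A $T(J)$-join in $C'$, together with $J\cap O_1$, is a set $F$ as required by Lemma 5.2. By (S2), a barrier of $\Phi(H(J))$ would be a barrier of $C'$, and no link of $J$ could bypass it. So there is none, and $H(J)$ is feasible. The proofs of Lemmas 4.3, 5.1, and 5.2 construct the walk in polynomial time.

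Conversely, we derive a setup from $W^*$. Let $y$ be the vertex at which $W^*$ first enters an edge of $Y$. Add at most $c+3$ links of $W^*$ to $C$ to achieve (S1). Let $U$ consist of $V(C)$, the ends of these links, and the ends of head and tail. Then add links of $W^*$ that join different components of $C'$ for as long as possible. There are $O(c)$ such additions. Now head and tail each stay within one component of $C'$, which gives (S2).

Let $J^*$ consist of the edges of $W^*$ outside $X+Y+C'$, taken from $O_1$ before the first edge of $Y$ and from $O_2$ afterwards. The edges of $C'$ used before the first edge of $Y$ form a $T(J^*)$-join. So $J^*$ is admissible and $\pi(J^*)=1$.

Head and tail must both cross between $S_j$ and $S'_j$, and only one of them can use the copy $f_j\in C'$. The other uses a bypass. Hence $J^*\in\mathcal J$.

*Step 4: Evaluation.* By Lemma 4.5, it remains to show that $\mathcal J$ is evaluable. For $I\subseteq\{1,\dots,r\}$, let $\Gamma_I$ be $\Gamma$ without the links that bypass some $f_j$ with $j\in I$. Inclusion–exclusion in characteristic two gives
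$$\Psi(\mathcal J)=\sum_I\Psi(\Gamma_I).$$

Let $j<k$ be consecutive members of $I$. The set $S_k\setminus S_j$ contains no vertex of $X$ or $Y$. An optional edge leaving it is thus a link to $S_j$, to $S'_k$, or to $V_0\setminus U\subseteq V(X)\cup V(Y)$. In each case, it bypasses $f_j$ or $f_k$. Links inside $S_k\setminus S_j$ bypass no barrier indexed by $I$.

Therefore $\Gamma_I$ is the disjoint union of the induced graphs $\Gamma[S_k\setminus S_j]$ for consecutive $j,k\in I$ and one outer graph. A link with no end in $S_{\max I}\setminus S_{\min I}$ bypasses either all or none of the barriers indexed by $I$. So the outer graph depends only on $\min I$ and $\max I$, and we denote it by $\Gamma^{\min I,\max I}$. Put
$$\theta_{j,j}=1,\qquad \theta_{j,k}=\sum_{j\le\ell<k}\theta_{j,\ell}\,\Psi(\Gamma[S_k\setminus S_\ell])\quad(j<k).$$
Then $\Psi(\mathcal J)=\Psi(\Gamma)+\sum_{j\le k}\theta_{j,k}\,\Psi(\Gamma^{j,k})$, which requires $O(r^2+1)$ Pfaffians. ∎

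## 6. An algorithm for the first block

This section proves Theorem 4.2(2). The first stage must now connect several components of $X$. Frame (d) shows that this is hard in the presence of $Z$, so we have to exploit its absence.

Let a vertex set $A$ of a multigraph $\Phi$ be partitioned into $\lambda$ *labels*. A set $T\subseteq A$ is *linkable* in $\Phi$ if there is a $T$-join $F\subseteq\Phi$ in which all labels lie in one component after each label is contracted to a node. We then say that $F$ *links* $T$. A family of trails with ends in $A$ has a *label graph*, with a node for each label and an edge for each trail.

**Observation 6.1.** If $T$ is linkable and even on every label, then $T$ is linked by an edge-disjoint union of nonempty trails with ends in $A$ whose label graph is connected.

Indeed, contracting the labels makes $F$ even. Discard the components without a label, and cut an Euler tour of the rest at each label.

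The next lemma says that linkability survives every change of $T$ that respects a bounded number of parities, no matter how long the trails are.

**Lemma 6.2.** Let $T$ be linkable in $\Phi$ and even on every label. There are at most $2^\lambda$ *test sets* such that $T+\Delta$ is linkable whenever $\Delta\subseteq A$ is even on each test set and on each component of $\Phi$.

*Proof.* Take the trails of Observation 6.1. Remove each trail from $\Phi$ and unroll it into a path on new copies of its vertices. Join every copy to its original by a *virtual* edge. Contracting the virtual edges restores $\Phi$. The unrolled paths are vertex-disjoint, so they extend to a maximal spanning forest. Root each of its trees.

Consider a partition of $A$ into two nonempty unions of labels $A'$ and $A''$. Some unrolled path has one end in each, where copies inherit their labels. Among these paths, choose one whose top vertex $v$ is deepest. Let $S$ be the subtree rooted at $v$. Every other unrolled path is either disjoint from $S$, or lies in $S$ and has both ends in the same part.

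Take as test sets the original vertices of $A'$ in $S$ and the original vertices of $A''$ in $S$. Over all partitions, this gives fewer than $2^\lambda$ sets.

Let $\Delta$ be as in the statement. Call the ends of the unrolled paths and the original vertices in $\Delta$ *terminals*. Each tree contains an even number of terminals, so the forest contains a join $\widehat F$ whose odd vertices are the terminals. Contracting the virtual edges turns $\widehat F$ into a $(T+\Delta)$-join $F'\subseteq\Phi$.

For each partition as above, $S$ contains an odd number of terminals from $A'$ and an odd number from $A''$. The total is even, so $\widehat F$ does not use the edge above $v$. Some component of $\widehat F$ in $S$ thus has an odd number of terminals from $A'$, and hence also a terminal from $A''$. So $F'$ connects $A'$ and $A''$. As this holds for every partition, $F'$ links $T+\Delta$. ∎

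The first stage may also have to use many edges of $C$ twice. We show that polynomially many choices for this set suffice.

**Lemma 6.3.** Fix $\lambda$. Given a simple graph $C$, one can compute in polynomial time a family $\mathcal D$ of edge sets with the following property. For every system of at most $\lambda$ labels and every $T\subseteq A$ that is even on each label, $\mathcal D$ contains all inclusion-minimal $D\subseteq C$ such that $T$ is linkable in $C+D$.

*Proof.* Let $D$ be minimal and let $F\subseteq C+D$ link $T$. We may assume that $F$, with the labels contracted, is connected and even. By minimality, $F$ contains both copies of each edge of $D$, and deleting both separates two labels.

Deleting all these copies thus leaves connected even *pieces*. The edges of $D$ join the pieces into a tree in which every leaf contains a label. This tree splits into fewer than $2\lambda$ paths whose inner pieces have degree two and contain no label.

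Consider one such path, with edges $e_1,\dots,e_r$ and inner pieces $K_1,\dots,K_{r-1}$, where $K_i$ lies between $e_i$ and $e_{i+1}$. We show that $\{e_1,\dots,e_r\}$ is determined by a bounded number of edges and vertices.

*A dimension bound.* Split an Euler tour of each $K_i$ into two trails between the ends of $e_i$ and $e_{i+1}$ in $K_i$. Trails of length zero are allowed. Arbitrarily declare one of them *rigid* and the other *loose*. The rigid trails and $e_1,\dots,e_r$ form a trail $\beta$.

Make $V(\beta)$ a new label, merging it with the labels that it meets. Obtain $\Phi_0$ from $C+D$, and $F_0$ from $F$, by deleting the rigid trails and both copies of each $e_i$. Then $\partial F_0$ is even on each of the at most $\lambda+1$ labels, and $F_0$ links it in $\Phi_0$.

For $I\subseteq\{1,\dots,r\}$, let $\Delta(I)=\sum_{i\in I}\partial e_i\subseteq V(\beta)$. The sets $I$ for which $\Delta(I)$ is even on each component of $\Phi_0$ form a vector space $\mathcal I$ over $\mathrm{GF}(2)$. We claim that
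$$\dim\mathcal I\le 2^{\lambda+1}.\tag{1}$$

Otherwise, for some nonempty $I\in\mathcal I$, the set $\Delta(I)$ is also even on all test sets of Lemma 6.2. Then some $F'\subseteq\Phi_0$ links $\partial F_0+\Delta(I)$. Add to $F'$ the rigid trails, one copy of each $e_i$ with $i\in I$, and two copies of every other $e_i$. The result is a $T$-join containing $\beta$, so it links $T$ for the original labels. This contradicts the minimality of $D$.

*Few pieces are connected to each other.* Call two inner pieces *adjacent* if a path of $C$ joins them that avoids $e_1,\dots,e_r$ and all edges of inner pieces. Take a maximal spanning forest of this relation. Let it have $g$ edges, and fix a witnessing path for each.

Choose the loose trails independently and uniformly at random. Each witnessing path has both ends on loose trails with probability at least $1/4$. Fix a choice for which this happens to at least $g/4$ of them.

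If such a path joins $K_i$ and $K_j$ with $i<j$, then the loose trails of these pieces lie in one component of $\Phi_0$. Each piece in between has its two attachment vertices joined by its own loose trail. Hence $\{i+1,\dots,j\}\in\mathcal I$. These intervals are linearly independent, since the pairs $\{i,j\}$ form a forest. By (1), we get $g\le2^{\lambda+3}$.

*A short description.* Exactly $g$ inner pieces $K_i$ lie in the same component of $C-\{e_1,\dots,e_r\}$ as an earlier inner piece. Let $E_0$ consist of $e_1$, $e_r$, and the corresponding $g$ edges $e_i$. Every other $e_i$ leads to a component containing no earlier inner piece. So these other edges are bridges of $C-E_0$, and they form at most $g+1$ runs of consecutive indices.

The outer ends of a run $e_i,\dots,e_j$ are joined by a path consisting of the run and of edges of inner pieces. The latter lie on cycles, because pieces are even. So the run is exactly the set of edges separating its two outer ends in $C-E_0$.

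Thus $D$ is described by fewer than $2\lambda$ sets $E_0$ of at most $2^{\lambda+3}+2$ edges, each with at most $2^{\lambda+3}+1$ vertex pairs. Let $\mathcal D$ contain all sets that have such a description. ∎

We also need to test linkability. Gutin, Wahlström, and Yeo [10] sieve for connectivity with Pfaffians when edges may be reused. Here they may not. We use Gallai's reduction from disjoint paths to matchings [6], with terminal weights in the manner of Hirai and Namba [11].

**Lemma 6.4.** Fix $\lambda$. If $T$ is even on every label, then one can decide in randomized polynomial time whether $T$ is linkable in $\Phi$, and find a linking set.

*Proof.* Attach $\deg(v)$ or $\deg(v)+1$ pendant edges to each $v\in A$, so that their number is odd if and only if $v\in T$. In the line graph, call these edges *terminals*. Let $\ell(\tau)\in\{1,\dots,\lambda\}$ be the label at which terminal $\tau$ is attached. A *packing* is a family of vertex-disjoint paths of the line graph that pairs up all terminals.

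By Observation 6.1, $T$ is linkable if and only if some packing has a connected label graph. Here, surplus terminals at one vertex are paired with each other.

Split each nonterminal vertex $v$ of the line graph into $v^+$ and $v^-$, joined with weight $1$. Give each edge of the line graph a variable $z$, and each terminal a variable $\alpha_\tau$. Replace the edges as follows.

- An edge $uv$ between nonterminals becomes $u^+v^-$ and $v^+u^-$, both of weight $z_{uv}$.
- An edge $\tau v$ with one terminal end becomes $\tau v^-$ of weight $\alpha_\tau z_{\tau v}$ and $\tau v^+$ of weight $z_{\tau v}$.
- An edge $\tau\tau'$ between terminals gets weight $(\alpha_\tau+\alpha_{\tau'})z_{\tau\tau'}$.

Perfect matchings correspond to packings with oriented paths, together with disjoint oriented cycles on unused vertices. Summing over the orientations of the paths, the Pfaffian in characteristic two is
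$$\sum_{\text{packings }\mathcal Q}\gamma_{\mathcal Q}(z)\,z^{\mathcal Q}\prod_{\tau\text{-}\tau'\text{-path in }\mathcal Q}(\alpha_\tau+\alpha_{\tau'}).$$
Here $z^{\mathcal Q}$ is the product of the edge variables of $\mathcal Q$, and the polynomial $\gamma_{\mathcal Q}$ has constant term $1$.

Substitute $\alpha_\tau=\xi_\tau+\varepsilon_{\ell(\tau)}$, where $\varepsilon_1=0$, and extract the coefficient of $\varepsilon_2\cdots\varepsilon_\lambda$ by interpolation. In the product for $\mathcal Q$, each choice of $\lambda-1$ paths contributes the determinant of their reduced incidence matrix in the label graph, times $\prod(\xi_\tau+\xi_{\tau'})$ over the other paths.

This determinant is $1$ for spanning trees and $0$ otherwise, and different choices cannot cancel. So exactly the packings with a connected label graph contribute. If $\mathcal Q$ has the fewest edges among them, no other packing produces the monomial $z^{\mathcal Q}$. Hence the coefficient is nonzero if and only if $T$ is linkable, which we test by random evaluation. Deleting edges of $\Phi$ as long as $T$ stays linkable leaves a linking set. ∎

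*Proof of Theorem 4.2(2).* We may assume that $X+Y+C$ is connected and contains $s$ and $t$, as otherwise there is no solution.

Enumerate $y\in V(Y)$. The labels are the vertex sets of the components of $X$ plus a dummy edge $sy$, which is a loop if $s=y$. So $\lambda\le a+1$. Enumerate $D\in\mathcal D$, and use the setup with $C'=C+D$ and $U=V(C)$. Let $O_1$ contain one copy of each edge of $X$, and let $O_2$ contain three copies of every edge. Then $T(J)$ is even on every label for every $J$.

If $J$ is admissible and $F\subseteq C'$ links $T(J)$, then $H(J)$ is feasible. Indeed, $X+(J\cap O_1)+F$ plus the dummy edge is even and has all labels in one component. The dummy edge is not a bridge, so Lemma 4.3 applies.

Conversely, split an optimal walk just before its first edge of $Y$, and let $y$ be the vertex at that point. We may assume that neither part uses an edge more than twice, since two of three copies can be removed. Let $J_1$ and $D^*$ be the edges of $X$ and of $C$, respectively, that the first part uses twice. Then $\partial X+\partial J_1+s+y$ is linkable in $C+D^*$.

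By Lemma 6.3, it is linkable in $C+D$ for some $D\subseteq D^*$ with $D\in\mathcal D$. Take $J_1$ from $O_1$ and all traversals outside $X+Y+C+D+J_1$ from $O_2$. This gives an admissible $J^*$ such that $T(J^*)$ is linkable in $C'$ and $H(J^*)$ is optimal.

Apply Lemma 6.2 to $T(J^*)$. For admissible $J$, the set $T(J)+T(J^*)$ lies in $V(X)\cap V(C)$ and is an affine function of $J$. So there is a polynomial $\pi^*$ of degree at most $d=c+2^{a+1}$ such that

- $\pi^*(J^*)=1$, and
- $T(J)$ is linkable in $C'$ for every admissible $J$ with $\pi^*(J)=1$.

We do not know $\pi^*$. Instead we compute a minimum-weight basis, an idea familiar from representative sets [3]. Let $\mu(J)$ be the vector of the values of all multilinear monomials of degree at most $d$ at $J$. It has polynomial length. Starting with an empty list, repeatedly append a minimum-weight admissible $J$ whose vector $\mu(J)$ lies outside the span of the listed vectors.

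To find this $J$, compute a basis of the multilinear polynomials of degree at most $d$ that vanish on the list. Apply Lemma 4.5 to each of them, with the family of all admissible sets. The process ends after polynomially many rounds.

At the end, $\mu(J^*)$ is a sum of vectors $\mu(J)$ of listed sets with $\omega(J)\le\omega(J^*)$. Since $\pi^*$ is linear in $\mu$, one of these sets has $\pi^*(J)=1$. We therefore test all listed sets by Lemma 6.4 and return the lightest $H(J)$ that passes, over all $y$ and $D$. ∎

## 7. Relation to odd $T$-joins

Minimum-weight $T$-joins with an odd number of edges can be found in randomized pseudo-polynomial time [8]. The following reduction shows that making our algorithms deterministic, or polynomial for binary weights, would do the same for this problem.

**Proposition 7.1.** For nonnegative integer weights, finding a minimum-weight odd $T$-join reduces in polynomial time to HCPP(c) on $\mathbf 2+\mathbf A_2$. Polynomially bounded weights stay polynomially bounded.

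*Proof.* Let $(V_0,E_0)$, weights $\omega_0$, and a set $T$ of even size be given, and put $M=\omega_0(E_0)+1$. We use classes $X\prec Y$, $C_1$, and $C_2$. Replace each edge $e=uv$ by a path $u,p_e,a_e,a'_e,q_e,v$ with weights $\omega_0(e),M,M,0,0$. Its two outer edges belong to $Y$ and its three inner edges to $X$.

Let $S=\{c_1,c_2,p,q\}$ be a set of new vertices. We prescribe vertices and odd vertices for each class, with $e$ ranging over $E_0$.

| Class | Vertices | Odd vertices |
|---|---|---|
| $X$ | $S$ and all $p_e,a_e,a'_e,q_e$ | $S$ and all $a_e,a'_e$ |
| $Y$ | $S$, $V_0$, and all $p_e,q_e$ | $S\cup T$ |
| $C_1$ | $c_1$ and all $p_e$ | none |
| $C_2$ | $c_2$ and all $q_e$ | none |

To achieve this, give each class a new hub. Join it to each prescribed vertex by one or two new paths of length two, as parity requires. These *heavy* edges have weight $M(|E_0|+1)$.

Consider a tour whose repeated traversals weigh less than $M(|E_0|+1)$. It repeats no heavy edge. By Observation 3.5, it starts at one of $p,q$ and switches at the other. Its first stage, up to the switch, must repeat an edge of weight $M$ at each $a_e$. The budget allows no further repetition of such edges.

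Let $F$ be the set of $e\in E_0$ for which $p_ea_e$ is repeated. Summing the degrees of the first stage over $V(C_1)$ shows that $|F|$ is odd. By the parities along the path of $e$, each of $up_e$ and $q_ev$ is repeated an odd number of times if and only if $e\in F$. So $F$ is a $T$-join, and the repetitions weigh at least $M|E_0|+\omega_0(F)$.

Conversely, let $F$ be an odd $T$-join. For $e\notin F$, repeat $a_ea'_e$. For $e\in F$, repeat the other four edges of its path. Add to $X$ its repeated edges and suitable acyclic joins in $C_1$ and $C_2$, which exist because $|F|$ is odd. This gives a connected graph with odd vertices $p$ and $q$. By Lemma 4.3 with $s=t=q$ and $y=p$, there is a tour whose repetitions weigh $M|E_0|+\omega_0(F)$. ∎

## 8. Conclusion

We classified HCPP(c) on all fixed orders and all hereditary families of orders as strongly NP-hard or solvable in randomized pseudo-polynomial time. Three questions remain.

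First, can the tractable cases be solved deterministically, or for binary weights? By Proposition 7.1, this includes the corresponding question for odd $T$-joins.

Second, the degree of our running time grows exponentially with $a$. Is HCPP(c) on the orders $(\mathbf A_a\oplus\mathbf 1)+\mathbf A_c$ fixed-parameter tractable with respect to $a+c$?

Third, our hardness proofs concern exact optimization. It would be interesting to know which approximation factors are achievable on the five obstructions.
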